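# Quantum Message Passing Attains the Capacity of Abelian Group Codes on Covariant Pure-State Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A group code over a finite group $\mathcal G$ is a subgroup of $\mathcal G^N$. For every finite abelian $\mathcal G$ and every heralded mixture of $\mathcal G$-covariant pure-state channels (PSCs), we construct group codes with block error at most $\delta$ and rate within $\varepsilon$ of the largest rate that group codes can attain. The blocklength and the size of the message-passing decoder are polynomial in $1/\varepsilon$ and $\log(1/\delta)$, with degree depending on $\mathcal G$. The same result holds for classical $\mathcal G$-symmetric channels with finite output alphabets.

Polarizing over the whole group and decoding one digit at a time can both lose rate. We show that a suitable mixture of polarizations along nested subgroup chains loses nothing, and that a multidimensional grid of polar blocks makes their decoding orders compatible. We also prove that polarization over every finite abelian group has polynomial speed.

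If no two inputs are perfectly distinguishable, the result extends to every finite group with abelian Sylow subgroups, and the capacity of group codes is given by a linear program. Among all finite groups, group codes attain the Holevo capacity of every covariant PSC exactly when the group is abelian of squarefree exponent.

## 1 Introduction

When a channel is symmetric under a group $\mathcal G$, the codes that respect the symmetry are the subgroups of $\mathcal G^N$ [2]. For abelian $\mathcal G$, these are the codes described by factor graphs with equality, check and homomorphism factors. Beyond vector spaces, this structure can cost rate, because a group code contains subcodes confined to proper subgroups of the alphabet. Como and Fagnani [3] determined the resulting *group capacity* for classical symmetric channels and abelian groups. Rate bounds for general classical and classical-quantum channels appear in [4, 5]. These results use random codes and do not give efficient decoders.

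For pure-state channels, belief propagation with quantum messages supplies structured decoders [6, 7]. Mandal and Pfister extended it to $q$-ary alphabets [8] and then to all finite abelian groups [1], where they showed that heralded mixtures of covariant PSCs are closed under the local updates. Later work treats LDPC codes over prime fields [9] and uses polar codes for entanglement generation [10]. The framework of [1] leaves open which rates group codes can reach when they must be decoded efficiently by these updates.

We know of no answer with polynomial dependence on the gap to group capacity, even for classical channels over $\mathbb Z_8$. Polar codes [11] over abelian groups reach the symmetric capacity [12, 13, 14]. However, they encode information in coset representatives and are generally not group codes. Polynomial gap bounds are known over prime fields, and over other alphabets through a decomposition into digits that does not preserve the group structure [15, 16]. Concatenation with an exhaustively decoded inner code has a cost exponential in $1/\varepsilon$. Appendix A gives a channel on which both polarization over $\mathcal G$ and digit-by-digit decoding fall below the group capacity.

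This paper shows that the updates of [1], together with linear algebra, attain the group capacity of every covariant PSC over every finite abelian group. There are four results.

- First, polarization to subgroup channels has polynomial speed over every finite abelian group (Theorem 7).
- Second, when the encoder's entries are restricted to prescribed groups of homomorphisms, the whole capacity region is attained with blocklength and complexity polynomial in $1/\varepsilon$ and $\log(1/\delta)$ (Theorem 12). Abelian group codes are a special case (Theorem 13). Both theorems cover heralded covariant PSCs and classical symmetric channels.
- Third, we determine and efficiently attain the group capacity for every group with abelian Sylow subgroups, provided that no two inputs are perfectly distinguishable (Theorem 15).
- Finally, we identify the finite groups for which group structure never costs rate on a covariant PSC (Corollary 16).

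The code and decoder depend on the channel. The polynomial degrees depend on the groups and are not explicit. General mixed-state channels are not treated. In the abelian case the capacity formula is that of [3], and the contribution is attaining it efficiently.

Several ingredients come from earlier work. Reading an eigen list as a classical distribution is an instance of Renes's duality [17]. The two-phase polarization argument follows [15, 16, 18]. Each axis of our grid is a staircase of the kind introduced by Hassani and Urbanke [19]. Polarization is known to shrink multiple-access rate regions [20], and splitting at a tight constraint is familiar from rate splitting [21]. The new steps are the mixture of nested chains in Section 4.1 and the schedule in Section 4.3 that realizes it in a single group code.

Section 2 fixes the model. Section 3 analyzes one polar block, and Section 4 assembles the blocks and proves the coding theorem. Section 5 applies it to group codes.

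## 2 Background

### 2.1 Notation

Groups are finite, logarithms have base 2, and $[M]=\{1,\dots,M\}$. An abelian group $\mathcal A$ and its dual $\widehat{\mathcal A}$ are written additively. The annihilator of $\mathcal K\le\mathcal A$ is $\mathcal K^\perp$, and $\mathcal A[d]=\{a:da=0\}$. For $p:\mathcal A\to\mathbb C$, put $\hat p(\chi)=\sum_a p(a)\chi(a)$. Fourier inversion gives
$$\sum_a|p(a)|\le\sum_\chi|\hat p(\chi)|.\tag{1}$$
A *source on $\mathcal A$* is a pair $\mathsf S=(X,Y)$ of finite random variables with $X\in\mathcal A$. We call $Y$ its herald. Circuit size counts one- and two-qubit gates, or Boolean gates and random bits in the classical case.

### 2.2 Group-Covariant Channels

**Definition 1.** A *$\mathcal G$-channel* is either of the following.

- A finite heralded mixture of covariant PSCs,
$$W(g)=\sum_y p_y\,|y\rangle\langle y|\otimes U^y_g|\psi^y\rangle\langle\psi^y|U_g^{y\dagger},$$
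where each $U^y$ is a finite-dimensional unitary representation of $\mathcal G$.
- A classical channel with a finite output set on which $\mathcal G$ acts, satisfying $W(go\mid gg')=W(o\mid g')$.

For abelian $\mathcal G$, both kinds are described by a source. By [1], the first is isometrically equivalent to the channel that outputs a herald $y$ with probability $P(y)$, together with the state
$$\sum_{a\in\widehat{\mathcal G}}\sqrt{P(a|y)}\,a(g)\,|a\rangle .$$
Here $P$ is the law of a source on $\widehat{\mathcal G}$, and $P(\cdot|y)$ is the normalized eigen list.

The second is equivalent to $g\mapsto(g+X,Y)$ for a source on $\mathcal G$. To see this, let $Y$ be the orbit of the output, and choose uniformly a group element that moves a fixed base point of that orbit to the output.

Both conversions act on one output at a time, and we assume that they have been applied.

### 2.3 Information Measures

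For $\mathcal H\le\mathcal G$, let $I(\mathcal H)$ be the Holevo information of $W$ with input uniform on $\mathcal H$. By covariance and concavity, this is the largest Holevo information of any input distribution supported on a left coset of $\mathcal H$. For abelian $\mathcal G$, we have
$$I(\mathcal H)=H(X_{\mathcal H}\mid Y)\qquad\text{or}\qquad I(\mathcal H)=\log|\mathcal H|-H(X\mid X+\mathcal H,Y)\tag{2}$$
in the quantum and classical cases, respectively. Here $X_{\mathcal H}$ is the restriction of the character $X$ to $\mathcal H$. The *information* of a source is the value of (2) on the whole input group.

**Lemma 2.** Suppose that a homomorphism $E:\mathcal M\to\mathcal G^N$ can be decoded over $W$ with average error $\delta$. If $\mathcal M'\le\mathcal M$ and $E(\mathcal M')\le\prod_i\mathcal H_i$, then
$$(1-\delta)\log|\mathcal M'|\le 1+\sum_i I(\mathcal H_i).$$

*Proof.* Some left coset of $\mathcal M'$ has average error at most $\delta$. On that coset, the $i$th input lies in a fixed left coset of $\mathcal H_i$. Apply Fano's inequality, the Holevo bound and subadditivity. ∎

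### 2.4 Codes with Prescribed Homomorphisms

**Definition 3.** Let $\mathcal G,\mathcal U_1,\dots,\mathcal U_m$ be nontrivial abelian groups, and fix subgroups $\Lambda_l\le\operatorname{Hom}(\mathcal U_l,\mathcal G)$. A *$\Lambda$-code* is a homomorphism $\prod_l\mathcal U_l^{k_l}\to\mathcal G^N$ in which the map from each copy of $\mathcal U_l$ to each coordinate belongs to $\Lambda_l$.

This includes group codes, codes linear over a finite ring, and separate linear encoders for several senders.

Let $\mathsf V$ be the set of tuples $V=(\mathcal V_1,\dots,\mathcal V_m)$ with $\mathcal V_l\le\mathcal U_l$, ordered by componentwise inclusion. Its least and greatest elements are $0$ and $U$. Let $\mathcal G_V$ be the subgroup generated by all $\lambda(v)$ with $\lambda\in\Lambda_l$, $v\in\mathcal V_l$ and $l\in[m]$. Define
$$\mathcal R(W)=\Big\{R\in\mathbb R_{\ge0}^m:\ \sum_lR_l\log|\mathcal V_l|\le I(\mathcal G_V)\ \text{ for all }V\in\mathsf V\Big\}.$$

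The group $\mathcal G$ is abelian throughout Sections 3 and 4.

## 3 Message Passing on a Polar Block

### 3.1 Homomorphism, Check and Equality Factors

We need the updates of [1] in a form that holds for each codeword separately.

**Definition 4.** A quantum *message carrying $v$* with source $(X,Y)$ is a state
$$\sum_{y,a}e^{i\vartheta(y)}\sqrt{P(a,y)}\,a(v)\,|y\rangle|a\rangle,$$
where the phases $\vartheta$ are arbitrary and need not be known to the decoder. A classical message carrying $v$ is the pair $(v+X,Y)$.

A quantum channel output is an average of such states over $\vartheta$. Given two independent copies of a source $\mathsf S$, define its two *children* by
$$\mathsf S^{\rm sum}=\big(X_1\pm X_2,\ (Y_1,Y_2)\big),\qquad \mathsf S^{\rm fib}=\big(X_1,\ (X_1\pm X_2,Y_1,Y_2)\big).$$
The sign is $+$ in the quantum case and $-$ in the classical case. By the chain rule, the average information of the children equals that of $\mathsf S$.

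**Lemma 5.** The following operations exist and, in the quantum case, are unitary.

1. For $\mathcal K\le\mathcal H\le\mathcal G$, a channel output carrying $v\in\mathcal H$ can be turned into a message carrying $v+\mathcal K\in\mathcal H/\mathcal K$. Its source has information $I(\mathcal H)-I(\mathcal K)$.
2. Two messages with source $\mathsf S$, carrying $v_1+v_2$ and $v_2$, can be turned into one carrying $v_1$.
3. Two messages with source $\mathsf S$, both carrying $v_2$, can be turned into one carrying $v_2$.

The sources in parts 2 and 3 are the two children of $\mathsf S$.

*Proof.* Consider the quantum case. Choose an extension $\tilde c\in\widehat{\mathcal G}$ of each character $c$ of $\mathcal K$. Relabel $a$ as $(c,b,e)$, where $c=a_{\mathcal K}$, $b=(a-\tilde c)_{\mathcal H}$, and $e$ indexes the remaining $|\mathcal G/\mathcal H|$ possibilities. Then $b$ is a character of $\mathcal H/\mathcal K$, and
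$$a(v)=\tilde c(v)\,b(v+\mathcal K).$$
Add $c$ to the herald and absorb $\tilde c(v)$ into $\vartheta$. Given $(y,c,b)$, the last register is in the state $\sum_e\sqrt{P(e|y,c,b)}|e\rangle$, which a controlled unitary sends to $|0\rangle$. The new source has entropy $H(X_{\mathcal H}|X_{\mathcal K},Y)$, which proves part 1.

For parts 2 and 3, map $|a_1\rangle|a_2\rangle$ to $|a_1\rangle|a_1+a_2\rangle$. The phase carrying the inputs is $a_1(v_1)\,(a_1+a_2)(v_2)$. In part 2, add $a_1+a_2$ to the herald, which gives $\mathsf S^{\rm fib}$. In part 3 we have $v_1=0$, so the first register has a known state conditional on the sum and the heralds. Sending that state to $|0\rangle$ gives $\mathsf S^{\rm sum}$.

In the classical case, an input $v\in\mathcal H$ leaves $X+\mathcal H$ visible. Add this coset to the herald, subtract a fixed representative of it, and reduce modulo $\mathcal K$. Part 1 then follows from (2). For part 2, take the difference of the received symbols. For part 3, keep the first symbol and add the difference to the herald. ∎

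### 3.2 Speed of Polarization over Finite Abelian Groups

Let $\mathsf S$ be a source on $\mathcal A$, let $q=|\mathcal A|$, and write $P_Y=P(\cdot|Y)$. Define
$$Z_b=\mathbb E\sum_a\sqrt{P_Y(a)P_Y(a+b)},\qquad F_\chi=\mathbb E\,|\hat P_Y(\chi)|.$$
For $\mathcal L\le\mathcal A$, put
$$z_{\mathcal L}=\sum_{b\notin\mathcal L}Z_b,\qquad f_{\mathcal L}=\sum_{\chi\notin\mathcal L^\perp}F_\chi .$$
The first quantity vanishes when every $P_Y$ is supported on a coset of $\mathcal L$. The second vanishes when every $P_Y$ is invariant under $\mathcal L$.

**Lemma 6.** For either sign and every $\mathcal L\le\mathcal A$,
$$z_{\mathcal L}^{\rm fib}\le z_{\mathcal L}^2,\qquad z_{\mathcal L}^{\rm sum}\le2q\,z_{\mathcal L},\qquad f_{\mathcal L}^{\rm sum}\le f_{\mathcal L}^2,\qquad f_{\mathcal L}^{\rm fib}\le2q\,f_{\mathcal L}.$$

*Proof.* Let $P_1$ and $P_2$ be the conditional laws of $X_1$ and $\pm X_2$. The sign has no effect on the calculation, since $Z_{-b}=Z_b$ and $F_{-\chi}=F_\chi$. Independence gives
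$$Z_b^{\rm fib}=\mathbb E\sum_{s,a}\sqrt{P_1(a)P_2(s-a)P_1(a+b)P_2(s-a-b)}=Z_b^2$$
and $F_\chi^{\rm sum}=F_\chi^2$. Subadditivity of the square root and (1) give, respectively,
$$Z_b^{\rm sum}\le\sum_cZ_cZ_{b-c},\qquad F_\chi^{\rm fib}=\mathbb E\sum_s\Big|\sum_a\chi(a)P_1(a)P_2(s-a)\Big|\le\sum_\xi F_{\chi+\xi}F_\xi .$$
If $b\notin\mathcal L$, then $c$ or $b-c$ lies outside $\mathcal L$. If $\chi\notin\mathcal L^\perp$, then $\xi$ or $\chi+\xi$ lies outside $\mathcal L^\perp$. Sum these bounds and use $Z_c,F_\xi\le1$. ∎

**Theorem 7.** For every finite abelian group $\mathcal A$ there are $C,\beta>0$ with the following property. For every source on $\mathcal A$ and every $n$, all but a fraction $C2^{-\beta n}$ of its $2^n$ descendants of generation $n$ admit a subgroup $\mathcal L$ with
$$\max(z_{\mathcal L},f_{\mathcal L})\le2^{-2^{\beta n}}.$$

*Proof.* Assume $q\ge2$, and choose $\alpha\in(0,1]$ with $(2q)^\alpha\le5/4$. Put
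$$\varphi=\min\Big\{\tfrac14,\ \min_{\mathcal L}\big(z_{\mathcal L}^\alpha+f_{\mathcal L}^\alpha\big)\Big\},\qquad h=H(X|Y).$$
If $\varphi<1/4$, Lemma 6 shows that the average of $\varphi$ over the children is at most $\frac12(\frac14+\frac54)\varphi=\frac34\varphi$.

The children have entropies $h\pm\Delta$. We claim that $\varphi=1/4$ implies $\Delta\ge\Delta_0$ for some $\Delta_0(\mathcal A)>0$. Let $\nu$ be the law of $P_Y$, and let $P\star P'$ denote the law of $X\pm X'$ for independent $X\sim P$ and $X'\sim P'$. Then
$$\Delta=\iint\Big[H(P\star P')-\tfrac12H(P)-\tfrac12H(P')\Big]\,d\nu(P)\,d\nu(P').$$
Both $\Delta$ and $\varphi$ are continuous on the weakly compact space of probability measures $\nu$ on the simplex. It therefore suffices to show that $\Delta=0$ implies $\varphi=0$.

The integrand is continuous, and $H(P\star P')\ge\max\{H(P),H(P')\}$. Hence $\Delta=0$ forces $H(P\star P')=H(P)$ for all $P,P'$ in the support of $\nu$. Now $P\star P'$ is a mixture of translates of $P$. Strict concavity shows that $P$ is invariant under the group $\mathcal L(P')$ generated by differences of points in the support of $P'$. Taking $P'=P$ shows that $P$ is uniform on a coset of $\mathcal L(P)$. It follows that $\mathcal L(P')\le\mathcal L(P)$ for all pairs. All these subgroups therefore coincide, so $\varphi=0$.

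Consider the potential $\Psi=\varphi\,(7-h^2/\log^2q)$. If $\varphi<1/4$, its average over the children is at most $\frac{21}4\varphi\le\frac78\Psi$. If $\varphi=1/4$, the average is at most
$$\frac14\Big(7-\frac{h^2+\Delta_0^2}{\log^2q}\Big)\le\Big(1-\frac{\Delta_0^2}{7\log^2q}\Big)\Psi .$$
Thus a uniformly random descendant of generation $t$ satisfies $\mathbb E\varphi\le2^{-\gamma t}$, for some $\gamma(\mathcal A)>0$.

Write $n=n_1+n_2$, where $n_2=\lfloor\tau n\rfloor$ and $\tau=\min\{\frac12,\gamma/(8\log 2q)\}$. We may assume that $n$ is large. By Markov's inequality, except with probability $2^{-\gamma n/4}$, after $n_1$ steps some $\mathcal L$ satisfies $z_{\mathcal L},f_{\mathcal L}\le2^{-\gamma n/4}$.

Except with probability $2e^{-n_2/8}$, the remaining steps include at least $n_2/4$ of each kind. By Lemma 6, one kind at least doubles $\log(1/z_{\mathcal L})$, and the other lowers it by at most $\log2q$. At the end,
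$$\log(1/z_{\mathcal L})\ge2^{n_2/4}\big(\gamma n/4-n_2\log2q\big)\ge2^{n_2/4}\,\gamma n/8 .$$
The same holds for $f_{\mathcal L}$, with the two kinds exchanged. ∎

### 3.3 Measurements on a Polar Block

Let $T_0$ be the identity on $\mathcal G$. For $B=2^n$, define $T_n:\mathcal G^B\to\mathcal G^B$ by
$$T_n(v)=\big(T_{n-1}(v'),T_{n-1}(v'')\big),\qquad v'_l=v_{2l-1}+v_{2l},\quad v''_l=v_{2l}.$$
Its matrix has integer entries, so it is compatible with all subgroups and quotients of $\mathcal G$.

**Lemma 8.** There are $C,\beta>0$ depending only on $\mathcal G$ such that the following holds with $\eta=CB^{-\beta}$. For all $\mathcal K\le\mathcal H\le\mathcal G$ there are subgroups $\mathcal K\le\mathcal S_i\le\mathcal H$, $i\in[B]$, with two properties.

1. $\frac1B\sum_i\log|\mathcal H/\mathcal S_i|\ge I(\mathcal H)-I(\mathcal K)-\eta$.
2. For each $i$ there is a measurement of the $B$ outputs, projective in the quantum case, with the following guarantee. If $T_n(v)$ is sent with $v\in\mathcal H^B$ and $v_1,\dots,v_{i-1}\in\mathcal K$, then the outcome is $v_i+\mathcal S_i$ except with probability $2^{-B^\beta}$.

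*Proof.* Put $\mathcal Q=\mathcal H/\mathcal K$, apply Lemma 5(1) to each output, and read all inputs modulo $\mathcal K$. Let $l=\lceil i/2\rceil$. By induction on $n$, the two halves of the block yield messages carrying $v_{2l-1}+v_{2l}$ and $v_{2l}$. If $i$ is odd, apply Lemma 5(2). If $i$ is even, then $v_{2l-1}=0$ and Lemma 5(3) applies.

This produces a message carrying $v_i$, with a source $\mathsf S_i$. The sources $\mathsf S_i$ are the $B$ descendants of one source, and their average information is $I(\mathcal H)-I(\mathcal K)$. For the exceptional indices of Theorem 7, take $\mathcal S_i=\mathcal H$. For every other index, let $\mathcal L$ be the subgroup supplied by that theorem.

*Quantum case.* Here $\mathcal L\le\widehat{\mathcal Q}$, and we take $\mathcal S_i/\mathcal K=\mathcal L^\perp$. Apply the inverse Fourier transform to the message register, measure only the coset modulo $\mathcal L^\perp$, and undo all the unitaries. For any phases $\vartheta$, the success probability is
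$$\mathbb E\sum_{g\in\mathcal L^\perp}\frac1{|\mathcal Q|}\Big|\sum_a\sqrt{P_Y(a)}\,a(g)\Big|^2=\frac1{|\mathcal L|}\sum_{b\in\mathcal L}Z_b .$$
For $b\in\mathcal L$, inequality (1) gives
$$1-Z_b\le\tfrac12\mathbb E\|P_Y-P_Y(\cdot+b)\|_1\le f_{\mathcal L}.$$
This proves part 2. The bound $H(p)\le\log(\sum_c\sqrt{p_c})^2$, applied to the coset probabilities, gives $H(X+\mathcal L\mid Y)\le2z_{\mathcal L}$. Hence the information of $\mathsf S_i$ is at most $\log|\mathcal H/\mathcal S_i|+2z_{\mathcal L}$.

*Classical case.* Take $\mathcal S_i/\mathcal K=\mathcal L$ and subtract the most likely coset of $X$. Each other coset has probability at most the geometric mean of its own probability and the largest one, so the error is at most $z_{\mathcal L}$.

Let $\bar P$ be the average of $P_Y$ over translations by $\mathcal L$. Then $H(\bar P)\ge\log|\mathcal L|$, and
$$H(\bar P)-H(P_Y)=D(P_Y\|\bar P)\le2\sum_a\frac{(P_Y(a)-\bar P(a))^2}{\bar P(a)}\le2|\mathcal L|\,\|P_Y-\bar P\|_1 .$$
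By (1), the information of $\mathsf S_i$ is at most $\log|\mathcal H/\mathcal S_i|+2|\mathcal G|f_{\mathcal L}$.

In both cases, averaging over $i$ proves part 1. ∎

Thus a polar block converts almost all of $I(\mathcal H)-I(\mathcal K)$ into nearly noiseless linear observations. It gives no such guarantee for subgroups between $\mathcal K$ and $\mathcal H$. The next section overcomes this loss.

## 4 Message Passing on a Grid of Polar Blocks

Fix $R\in\mathcal R(W)$, and write $r(V)=\sum_lR_l\log|\mathcal V_l|$ and $\iota(V)=I(\mathcal G_V)$. For an interval $J=[V^-,V^+]$ of $\mathsf V$ with $V^-<V^+$, let $\mathcal S_i^J$ be the subgroups of Lemma 8 for $\mathcal G_{V^-}\le\mathcal G_{V^+}$. Define
$$\rho_J(V)=\frac1B\sum_i\log\big|(\mathcal S_i^J+\mathcal G_V)/\mathcal S_i^J\big|,\qquad V\in J .$$
This function is nondecreasing, and
$$\rho_J(V^-)=0,\qquad\rho_J(V^+)\ge\iota(V^+)-\iota(V^-)-\eta.\tag{3}$$

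### 4.1 Nested Subgroup Chains

A *chain* is a totally ordered subset of $\mathsf V$ containing $0$ and $U$. Its *steps* are the intervals of $\mathsf V$ between consecutive elements.

**Lemma 9.** There are chains $\mathfrak c_1=\{0,U\}\subset\mathfrak c_2\subset\dots\subset\mathfrak c_D$, where $\mathfrak c_j$ has $j$ steps and $D\le\sum_l\log|\mathcal U_l|$, and weights $w_j\ge0$ summing to one, with the following property. For each step $[V^-,V^+]$ of $\mathfrak c_D$ and each $V$ in it,
$$\sum_jw_j\big(\rho_{J_j}(V)-\rho_{J_j}(V^-)\big)\ge r(V)-r(V^-)-\eta,\tag{4}$$
where $J_j$ is the step of $\mathfrak c_j$ containing $[V^-,V^+]$.

*Proof.* For $J=[V^-,V^+]$, let $\rho'_J$ agree with $\rho_J$, except that $\rho'_J(V^+)=\iota(V^+)-\iota(V^-)$.

Suppose that $\mathfrak c_1,\dots,\mathfrak c_j$ and $w_1,\dots,w_{j-1}$ have been chosen, and let $s=1-\sum_{t<j}w_t$. We maintain the invariant that, on every step $J$ of $\mathfrak c_j$, the function
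$$g_J=\sum_{t<j}w_t\,\rho'_{J_t}+s\,\iota-r$$
attains its minimum at the bottom of $J$. Here $J_t$ is the step of $\mathfrak c_t$ containing $J$. For $j=1$, the invariant says that $R\in\mathcal R(W)$.

Let $w_j$ be the largest $w\in[0,s]$ for which every function $g_J+w(\rho'_J-\iota)$ attains its minimum at the bottom of $J$. These conditions are finitely many affine inequalities in $w$, and they hold at $w=0$. If $w_j=s$, stop and put $D=j$.

Otherwise, one inequality is tight at $w_j$ and has negative slope. It compares the bottom $V^-$ of some step $J$ with a point $V\in J$. The slope is zero for $V=V^-$. By the definition of $\rho'_J$, it is also zero for $V=V^+$. Hence $V^-<V<V^+$.

Insert $V$ to obtain $\mathfrak c_{j+1}$. Both $V^-$ and $V$ minimize the updated function on $J$, so the invariant holds on both new steps. It also holds on all other steps.

A chain has at most $\sum_l\log|\mathcal U_l|$ steps, so the process stops. At that point, (4) holds with $\rho'$ in place of $\rho$ and without the term $\eta$. The point $V^-$ in (4) is not the top of any $J_j$, so $\rho_{J_j}(V^-)=\rho'_{J_j}(V^-)$. Also $\rho_{J_j}(V)\ge\rho'_{J_j}(V)-\eta$ by (3). ∎

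A fraction $w_j$ of the channel uses will be polarized along $\mathfrak c_j$.

### 4.2 The Outer Code

Fix $\varepsilon\in(0,1/2)$. Message types with $R_l\le\varepsilon$ can be omitted from the outset, so assume that every $R_l>\varepsilon$. Take $B$ large enough that $\eta\le\varepsilon/4$. Let $L=\lceil C_1/\varepsilon\rceil$, where $C_1$ is a sufficiently large constant depending on the groups. Put
$$n_j=\lceil w_jL\rceil,\qquad\kappa_l=\lfloor(R_l-\varepsilon/2)LB\rfloor,\qquad V^\kappa=\prod_l\mathcal V_l^{\kappa_l}.$$
The outer code has messages in $U^\kappa$. Its positions are the triples $(j,a,i)$ with $j\in[D]$, $a\in[n_j]$ and $i\in[B]$. We call $j$ the *class* of a position. A message is *known modulo $V$* if its coset modulo $V^\kappa$ is known.

**Lemma 10.** There is a $\Lambda$-code $E$ on these positions with the following property for every step $[V^-,V^+]$ of $\mathfrak c_D$. If $u$ is known modulo $V^+$, and every $E(u)_{j,a,i}$ is known modulo $\mathcal S_i^{J_j}$, then $u$ is determined modulo $V^-$.

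*Proof.* Choose the entries of $E$ independently and uniformly from the groups $\Lambda_l$. Call $u\in(V^+)^\kappa\setminus(V^-)^\kappa$ *bad* if
$$E(u)_{j,a,i}\in\mathcal S_i^{J_j}+\mathcal G_{V^-}\quad\text{at every position}.$$
It suffices to exclude bad vectors. Badness depends only on $u$ modulo $(V^-)^\kappa$.

Let $V>V^-$ be generated componentwise by $V^-$ and the entries of $u$. Modulo $\mathcal G_{V^-}$, the symbols of $E(u)$ are independent and uniform on $\mathcal G_V/\mathcal G_{V^-}$. By (4), the probability that $u$ is bad is
$$2^{-B\sum_jn_j(\rho_{J_j}(V)-\rho_{J_j}(V^-))}\le2^{-LB(r(V)-r(V^-)-\eta)}.$$
The number of cosets that generate this $V$ is at most
$$\prod_l|\mathcal V_l/\mathcal V_l^-|^{\kappa_l}\le2^{LB(r(V)-r(V^-)-\varepsilon/2)},$$
because $\sum_l\log|\mathcal V_l/\mathcal V_l^-|\ge1$. The probability that any step has a bad vector is therefore at most $D|\mathsf V|2^{-\varepsilon LB/4}\le1/2$. ∎

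Finding the coset of $u$ amounts to solving a system of linear congruences, which takes polynomial time.

### 4.3 The Grid and the Decoding Schedule

Let $M=LB$. Each *site* $z\in[M]^D$ holds its own message $u_z$ and the outer codeword $E(u_z)$.

Symbols of class $j$ are grouped into polar blocks along axis $j$. There is one block for each $a\in[n_j]$, each grid line parallel to axis $j$, and each offset $s\in\{1-B,\dots,M-1\}$. Its $i$th input is $E(u_z)_{j,a,i}$, where $z$ is the site on that line with $z_j=s+i$. If $s+i\notin[M]$, the input is zero. Every block is transformed by $T_n$ and transmitted.

Each outer symbol belongs to exactly one block. Since $T_n$ has integer entries, the whole encoder is a $\Lambda$-code. Its parameters satisfy
$$k_l=\kappa_lM^D,\qquad N=\Big(\sum_jn_j\Big)M^{D-1}(M+B-1)B\le LBM^D\Big(1+\frac DL\Big)\Big(1+\frac1L\Big).\tag{5}$$
Since $R_l\le\log|\mathcal G|$, a large enough $C_1$ gives $k_l/N\ge R_l-\varepsilon$.

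The decoder is a recursive procedure $\mathrm{Decode}(j,p,J)$. Here $p=(z_1,\dots,z_{j-1})$ is a prefix, and $J=[V^-,V^+]$ is a step of $\mathfrak c_j$. For $z_j=1,\dots,M$ in order, the procedure does the following.

1. At every site with prefix $(p,z_j)$, measure each symbol $(j,a,i)$ modulo $\mathcal S_i^J$.
2. If $j=D$, apply Lemma 10 at the site $(p,z_j)$. Otherwise call $\mathrm{Decode}(j+1,(p,z_j),J')$ for each step $J'\subseteq J$ of $\mathfrak c_{j+1}$, from top to bottom.

Decoding starts with $\mathrm{Decode}(1,\varnothing,[0,U])$.

**Lemma 11.** As long as all earlier outcomes are correct, every measurement in this procedure can be made under the hypotheses of Lemma 8(2). There are at most $DN$ measurements. If all are correct, every message is recovered.

*Proof.* Consider a call at which two conditions hold for every site with prefix $p$:

- Its message is known modulo $V^+$.
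- For each $t<j$, its class-$t$ symbols have been measured for the step of $\mathfrak c_t$ containing $J$.

We show by downward induction on $j$ that the call determines all these messages modulo $V^-$. Within the call, we use induction on $z_j$.

Consider the measurement of input $i$ of a block in step 1. The block runs along axis $j$, so all its sites have prefix $p$ and are known modulo $V^+$. Its earlier inputs are either zero or come from sites with smaller $j$th coordinate. Those sites are already known modulo $V^-$.

Choose fixed representatives of the known cosets and encode them, obtaining a vector $\tilde v$ of block inputs. If $v$ is the true vector, then $v-\tilde v\in\mathcal G_{V^+}^B$, and its first $i-1$ entries lie in $\mathcal G_{V^-}$. Translate the outputs by $-T_n(\tilde v)$ using covariance, apply Lemma 8(2), and translate back. This yields $v_i$ modulo $\mathcal S_i^J$.

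If $j=D$, Lemma 10 now applies. If $j<D$, the two conditions hold for the first recursive call, and each call establishes them for the next. In either case, the sites with prefix $(p,z_j)$ become known modulo $V^-$.

The initial call satisfies the two conditions trivially. Each class-$j$ symbol is measured once for each of the $j$ steps of $\mathfrak c_j$, which gives the count. ∎

### 4.4 The Coding Theorem

**Theorem 12.** Let $\mathcal G$ be abelian, let $W$ be a $\mathcal G$-channel, and fix $\mathcal U_l$ and $\Lambda_l$ as in Definition 3.

1. If $\Lambda$-codes with $N\to\infty$ have vanishing average error, every limit point of $(k_l/N)_l$ lies in $\mathcal R(W)$.
2. For every $R\in\mathcal R(W)$ and $\varepsilon,\delta\in(0,1/2)$, there is a $\Lambda$-code with $k_l/N\ge R_l-\varepsilon$ for all $l$ and error at most $\delta$ for every message. Its length and the sizes of its encoder and decoder are at most
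$$C\big(\log(1/\delta)/\varepsilon\big)^c.$$
Here $c$ depends only on $\mathcal G$ and the $\mathcal U_l$, while $C$ may also depend on $W$.

*Proof.* Every $\Lambda$-code maps $\prod_l\mathcal V_l^{k_l}$ into $\mathcal G_V^N$, so part 1 follows from Lemma 2.

For part 2, use the grid code and fix the transmitted message. The run in which all outcomes are correct specifies a fixed sequence of projectors $\Pi_1,\dots,\Pi_t$, with $t\le DN$. By Lemmas 8 and 11, the received state $\omega$ satisfies $\operatorname{Tr}(1-\Pi_s)\omega\le2^{-B^\beta}$ for each $s$. Gao's union bound [22] states that, for any projectors and any state,
$$1-\operatorname{Tr}\big(\Pi_t\cdots\Pi_1\,\omega\,\Pi_1\cdots\Pi_t\big)\le4\sum_s\operatorname{Tr}(1-\Pi_s)\omega .$$
The block error is therefore at most $4DN2^{-B^\beta}$. In the classical case, the ordinary union bound suffices.

By (5), $N=O((B/\varepsilon)^{D+1})$. Hence some power of two $B$, polynomial in $\log(1/\delta)/\varepsilon$, makes $\eta\le\varepsilon/4$ and the error at most $\delta/3$. The resulting bound on $N$ does not depend on the channel.

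It remains to bound the circuit size. Before designing the code, replace the source law by a rational law within total variation distance $\zeta$. This changes the received state by at most $\sqrt{2N\zeta}$ in trace distance. It changes each $I(\mathcal H)$ by $O(\sqrt\zeta)$, which is absorbed by lowering the rates by that amount and adjusting $\varepsilon$ by a constant factor. Thus $O(\log(N/\delta))$ bits of precision suffice, at an additional error of $\delta/3$.

Each measurement uses $O(B)$ operations from Lemma 5. Apart from permutations, known phases and Fourier transforms of fixed size, these are inverses of controlled state preparations on at most $|\mathcal G|$ basis states. The squared amplitudes are conditional probabilities. The sum-product recursion computes them exactly from the control registers, as ratios of integers with $O(B\log(N/\delta))$ bits.

Compute the corresponding rotation angles reversibly to $O(\log(N/\delta))$ bits, apply the rotations, and uncompute the angles, as is done for binary codes in [7]. The gate errors then sum to at most $\delta/3$, and the circuit has polynomial size. Encoding and solving the linear congruences also take polynomial time. ∎

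## 5 Applications to Group Codes

Let $\mathcal G$ now be any finite group and $W$ a $\mathcal G$-channel. The *group capacity* $C_{\rm grp}(W)$ is the supremum of $\limsup N^{-1}\log|\mathcal C_N|$ over sequences of subgroups $\mathcal C_N\le\mathcal G^N$ with $N\to\infty$ and vanishing average error.

### 5.1 Abelian Group Codes

Let $d>1$ range over the prime powers dividing the exponent of $\mathcal G$. For a tuple $\theta=(\theta_d)$ with $\theta_d\mid d$ and an abelian group $\mathcal A$, put $\mathcal A_\theta=\sum_d\theta_d\,\mathcal A[d]$. Define $C_{\rm ab}(W)$ to be the maximum of $\sum_dx_d\log d$ subject to
$$\sum_dx_d\log\frac d{\theta_d}\le\sum_{\mathcal A}\pi_{\mathcal A}\,I(\mathcal A_\theta)\qquad\text{for all }\theta.\tag{6}$$
The variables are $x_d\ge0$ and a probability distribution $\pi$ on the abelian subgroups of $\mathcal G$. If $\mathcal G$ is abelian, one may take $\pi_{\mathcal G}=1$, and this is the Como–Fagnani formula written as a linear program.

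**Theorem 13.** Let $W$ be a $\mathcal G$-channel and $\varepsilon,\delta\in(0,1/2)$. There is an abelian subgroup of $\mathcal G^N$ with rate at least $C_{\rm ab}(W)-\varepsilon$ and average error at most $\delta$. Its length and its encoding and decoding circuits have size polynomial in $\log(1/\delta)/\varepsilon$, with degree depending only on $\mathcal G$. If $\mathcal G$ is abelian, then $C_{\rm grp}(W)=C_{\rm ab}(W)$.

*Proof.* Take an optimal $(x,\pi)$. Let $\mathcal G'$ be the external direct product of all abelian subgroups of $\mathcal G$. Define a $\mathcal G'$-channel $W'$ that draws a label $\mathcal A\sim\pi$, reveals it, and sends the $\mathcal A$-component of its input through $W$.

Apply Theorem 12 to $W'$ with $\mathcal U_d=\mathbb Z_d$ and $\Lambda_d=\operatorname{Hom}(\mathbb Z_d,\mathcal G')$. The subgroups of $\mathbb Z_d$ are the groups $\theta_d\mathbb Z_d$, and the associated subgroup of $\mathcal G'$ is $\prod_{\mathcal A}\mathcal A_\theta$. Thus (6) says exactly that $x\in\mathcal R(W')$.

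Fix a label sequence for which the average error is at most $\delta$, and keep only the labeled component at each coordinate. This gives a homomorphism from the message group into $\mathcal G^N$. It is injective, since a nontrivial kernel would force error at least $1/2$. After rescaling $\varepsilon$, its image is the required code.

For the converse, let $\mathcal C_N$ have vanishing error, and let $\mathcal F_N\le\mathcal C_N$ be abelian. Write $\mathcal F_N\cong\bigoplus_d\mathbb Z_d^{k_d}$, and let $\mathcal A_i$ be its $i$th projection. The subgroup $\bigoplus_d\theta_d\mathbb Z_d^{k_d}$ lies in $\prod_i(\mathcal A_i)_\theta$. By Lemma 2, every limit point of $(k_d/N)_d$ and the empirical distribution of the $\mathcal A_i$ satisfies (6). Hence
$$\limsup N^{-1}\log|\mathcal F_N|\le C_{\rm ab}(W).\tag{7}$$
For abelian $\mathcal G$, take $\mathcal F_N=\mathcal C_N$. ∎

For a large target length $N$, one can use independent copies of this code with $\varepsilon=1/\log N$ and $\delta=N^{-2}$, padded with the identity. The rate then tends to $C_{\rm ab}(W)$, the error is at most $1/N$, and decoding takes $N(\log N)^{O(1)}$ gates.

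### 5.2 Non-Abelian Group Codes

Non-abelian group codes are known to have poor Hamming distance [23, 24]. Vanishing error can occur with slowly growing distance, so we need a bound that remains useful in that regime.

**Lemma 14.** A nontrivial subgroup $\mathcal C\le\mathcal G^N$ of minimum Hamming distance $d_{\min}$ has a nilpotent normal subgroup $\mathcal F$ with
$$\log[\mathcal C:\mathcal F]\le\frac{N\log^2|\mathcal G|}{d_{\min}}.$$

*Proof.* Let $\mathcal K_i$ be the kernel of the $i$th projection of $\mathcal C$. A chief factor is a quotient $\mathcal L/\mathcal L'$ of distinct normal subgroups of $\mathcal C$ with no normal subgroup strictly between them. Its *type* is its isomorphism class together with the conjugation action of $\mathcal C$. Say that a type *occurs at $i$* if it is represented by a chief factor with $\mathcal K_i\le\mathcal L'$. By the Jordan–Hölder theorem for groups with operators, at most $\log|\mathcal G|$ types occur at each coordinate.

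Fix a type. Choose a normal subgroup $\mathcal L$ that is minimal among those having a quotient $\mathcal L/\mathcal L'$ of this type. Suppose that $\mathcal L\not\le\mathcal K_i$. Then $\mathcal L\cap\mathcal K_i\le\mathcal L'$, since otherwise the smaller normal subgroup $\mathcal L\cap\mathcal K_i$ would map onto $\mathcal L/\mathcal L'$. Consequently
$$\mathcal L\mathcal K_i/\mathcal L'\mathcal K_i\cong\mathcal L/\mathcal L',$$
and the type occurs at $i$.

Since $\mathcal L$ is nontrivial, this happens at no fewer than $d_{\min}$ coordinates. There are therefore at most $N\log|\mathcal G|/d_{\min}$ types. The kernel of the action on each type contains some $\mathcal K_i$, so it has index at most $|\mathcal G|$.

Let $\mathcal F$ be the intersection of these kernels. It has the stated index and centralizes every factor of a chief series of $\mathcal C$. Intersecting that series with $\mathcal F$ gives a central series, so $\mathcal F$ is nilpotent. ∎

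**Theorem 15.** Let $W$ be a $\mathcal G$-channel on which no two inputs are perfectly distinguishable. Then $C_{\rm grp}(W)$ is at most the maximum of $I(\mathcal H)$ over nilpotent subgroups $\mathcal H\le\mathcal G$. If all Sylow subgroups of $\mathcal G$ are abelian, then $C_{\rm grp}(W)=C_{\rm ab}(W)$, and the codes of Theorem 13 attain it.

*Proof.* Let $F>0$ be the least root fidelity between two outputs. Suppose that a group code contains a nonidentity word $c$ of weight $t$. For any codeword $x$, the errors on $x$ and $xc$ sum to at least $1-\sqrt{1-F^{2t}}\ge F^{2t}/2$. The average error is therefore at least $F^{2t}/4$.

Vanishing error thus forces $d_{\min}\to\infty$. By Lemma 14, the codes contain nilpotent subgroups $\mathcal F_N$ of the same asymptotic rate. Their projections are nilpotent, so Lemma 2 gives the first claim.

A finite nilpotent group is the direct product of its Sylow subgroups. If those of $\mathcal G$ are abelian, every projection of $\mathcal F_N$ is abelian, and hence so is $\mathcal F_N$. Apply (7). ∎

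The formula covers, for example, $A_4$, $A_5$ and the dihedral groups of order $2m$ with $m$ odd. For $A_5$ the group capacity is at most $\log5$ under the stated assumption, although the Holevo capacity can approach $\log60$. We do not obtain a general formula when a Sylow subgroup is non-abelian. The following classification nevertheless holds for all finite groups.

**Corollary 16.** Group codes attain the Holevo capacity of every $\mathcal G$-covariant PSC if and only if $\mathcal G$ is abelian of squarefree exponent.

*Proof.* Suppose that $\mathcal G$ is abelian of squarefree exponent, and let $X_p$ be the restriction of $X$ to its Sylow $p$-subgroup. The constraints (6) become
$$\sum_{p\in S}x_p\log p\le H\big((X_p)_{p\in S}\big)$$
for all sets $S$ of primes dividing $|\mathcal G|$. The choice $x_p\log p=H(X_p\mid(X_{p'})_{p'<p})$ satisfies them and has value $I(\mathcal G)$.

If $\mathcal G$ is not nilpotent, use the states $\sqrt{1-F}\,|g\rangle+\sqrt F\,|*\rangle$, where $|*\rangle$ is an additional basis vector. Their Holevo capacity tends to $\log|\mathcal G|$ as $F\downarrow0$. Theorem 15 bounds the group capacity by $\log|\mathcal G|-1$.

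Finally, suppose that $\mathcal G$ is nilpotent but not abelian of squarefree exponent. Let $\Phi$ be its Frattini subgroup, so that $\mathcal G/\Phi$ is abelian of squarefree exponent. Use the channel $g\mapsto|g\Phi\rangle$, which has capacity $\log|\mathcal G/\Phi|$. A group code with error below $1/2$ embeds in $(\mathcal G/\Phi)^N$. Each projection $\mathcal A_i$ is therefore abelian of squarefree exponent, and hence a proper subgroup of $\mathcal G$. Since $\Phi$ lies in every maximal subgroup, $\mathcal A_i\Phi\ne\mathcal G$. The rate is at most $\log|\mathcal G/\Phi|-1$. ∎

## Appendix A: Example over $\mathbb Z_8$

Let $\mathcal G=\mathbb Z_8$, with characters $a(g)=e^{2\pi iag/8}$. Take the PSC whose normalized eigen list is the law of $X=A_0+2A_1$. Here $A_0$ and $A_1$ are independent bits with entropies $1/2$ and $1$. By (2),
$$I(4\mathcal G)=\tfrac12,\qquad I(2\mathcal G)=\tfrac32,\qquad I(\mathcal G)=\tfrac32 .$$
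The point $x_8=1/2$, $x_4=x_2=0$ satisfies (6). Theorem 13 therefore gives efficient $\mathbb Z_8$-linear codes approaching the Holevo capacity $3/2$.

For a group code $\mathcal C$, let $r_1,r_2,r_3$ be the rates of the successive quotients in
$$\mathcal C\ \ge\ \mathcal C\cap(2\mathcal G)^N\ \ge\ \mathcal C\cap(4\mathcal G)^N\ \ge\ 0 .$$
Multiplication by 2 embeds each quotient in the next, so $r_1\le r_2\le r_3$. The channels on $\mathcal G/2\mathcal G$, $2\mathcal G/4\mathcal G$ and $4\mathcal G$ have information $0$, $1$ and $1/2$. A design that keeps each rate below the information of its own digit channel therefore reaches at most $0+\frac12+\frac12=1$.

Polarizing over all of $\mathcal G$ also loses rate. For an independent copy $X'$ of $X$, the values of $I(4\mathcal G)$ for the two children sum to
$$H(X+X'\bmod2)+H(X\bmod2\mid X+X')<2H(X\bmod2)=1 .$$
The inequality is strict because the sums $0$ and $6$ have the same parity but force different parities of $X$. Every group code has rate at most $3r_3$, so the equal heralded mixture of the two children has group capacity below $3/2$.
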